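\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathbb B}
\newcommand{\E}{\mathcal E}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Point Convergence of the Multiobjective Accelerated Gradient Method for Every Monotone Nesterov Sequence: Finite and Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one convex objective, the iterates of Nesterov's method converge under the classical momentum condition $t_{k+1}^2-t_{k+1}\le t_k^2$. For several objectives the underlying Lyapunov function is no longer monotone, and convergence has been obtained for particular momentum formulas. We settle the question for all nondecreasing sequences satisfying the classical condition. If the number of objectives is finite, or if the dimension is finite, then the iterates either tend to infinity in norm or converge weakly to a weakly Pareto optimal solution. No assumption on level sets is needed, and we give an exact criterion for convergence together with $O(1/t_k^2)$ estimates. If both the number of objectives and the dimension are infinite, the statement is false: we construct coercive smooth convex objectives for which the iterates are bounded and have two weak cluster points.
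\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space and $I$ a nonempty index set. We study the problem
\begin{equation}\label{MOP}
\min_{x\in\HH}F(x):=(f_i(x))_{i\in I},\tag{MOP}
\end{equation}
in which the functions $f_i$ are convex and smooth. The usual case is $I=\{1,\dots,m\}$. Infinite index sets arise when the order is given by a nonpolyhedral cone, or when there is one objective for each of infinitely many scenarios.

The steepest descent method for \eqref{MOP} is due to Fliege and Svaiter \cite{FS}. Tanabe, Fukuda and Yamashita \cite{TFY1} obtained the accelerated rate $O(1/k^2)$ for a merit function. Sonntag and Peitz \cite{SP} reached the same rate by discretizing an inertial dynamical system. With a general momentum sequence $\{t_k\}$, their method reads
\begin{equation}\label{MAG}
\left\{\begin{aligned}
y_k&=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\\
x_{k+1}&=y_k-s\,\proj_{C(y_k)}\Big(\frac1s(y_k-x_k)\Big),
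\end{aligned}\right.\tag{MAG}
\end{equation}
where $x_0=x_1$ and $C(y)$ is the closed convex hull of $\{\nabla f_i(y):i\in I\}$. We call $\{t_k\}$ a \emph{monotone Nesterov sequence} if
\begin{equation}\label{N}
t_1=1,\qquad t_k\le t_{k+1},\qquad \zeta_k:=t_k^2-t_{k+1}^2+t_{k+1}\ge0 .\tag{N}
\end{equation}

For one objective, convergence of the iterates was first proved when the last inequality holds with room to spare \cite{CD,AC}. Jang and Ryu \cite{JR} and Bo\c t, Fadili and Nguyen \cite{BFN} removed this restriction. In particular, \cite{JR} proves convergence in $\R^n$ whenever $\zeta_k\ge0$ and $t_k\to\infty$. In continuous time, convergence can fail once the damping is weaker than this condition allows \cite{Mor}.

For several objectives, Tanabe, Fukuda and Yamashita \cite{TFY2} introduced the family
\[
t_{k+1}=\sqrt{t_k^2-at_k+b}+\tfrac12,\qquad a\in[0,1),\quad b\in[a^2/4,1/4],
\]
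and proved convergence of their iterates for $a>0$. The closest work to ours is that of Yin \cite{Yin}, who adapted the argument of Jang and Ryu to \eqref{MAG} for this whole family. That result concerns finitely many objectives on $\R^n$ with bounded level sets. More recently, Huang \cite{Hu} studied the rates of proximal variants with further inertial terms, and Jiang and Luo \cite{JL} proved convergence of a flow with implicit Hessian damping.

The obstacle to a general theorem is a sign. The natural Lyapunov function satisfies
\[
\E_{k+1}(z)-\E_k(z)\le-\zeta_k\inf_{i\in I}\big(f_i(x_k)-f_i(z)\big),
\]
and the infimum can be negative even when $z$ is Pareto optimal. In \cite{TFY2,Yin} this term is controlled by means of the explicit recursion for $t_k$. Under \eqref{N} alone, $\zeta_k$ may vanish when the infimum is positive and be of order $t_k$ when it is negative. Two questions arise:
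\begin{itemize}
\item \emph{Does \eqref{MAG} converge for every monotone Nesterov sequence, as it does for one objective?}
\item \emph{What is the exact condition that should replace boundedness of the level sets?}
\end{itemize}

We answer both. The answer to the first is yes if $I$ or $\dim\HH$ is finite, and no in general.
\begin{itemize}
\item \textbf{Finitely many objectives} (Theorem \ref{thm:m}). In any Hilbert space, either $\|x_k\|\to\infty$ or $x_k$ converges weakly to a weakly Pareto optimal solution. Convergence occurs exactly when the set $S$ in \eqref{S} is nonempty, and then the merit function is $O(1/t_k^2)$. The proof shows that the iterates satisfy the two basic inequalities of the single-objective theory, with a nonnegative gap, up to an error of higher order.
\item \textbf{Finite dimension} (Theorem \ref{thm:n}). In $\R^n$ the same alternative holds for an arbitrary family of objectives, with estimates whose constants depend only on $n$. The proof is geometric. It also covers the proximal method of \cite{TFY1} for nonsmooth and constrained problems (Corollary \ref{cor:prox}).
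\item \textbf{Failure of point convergence} (Theorem \ref{thm:ex}). For countably many coercive objectives on $\ell^2$, the iterates can have two weak cluster points, even with $t_{k+1}-t_k\in\{0,\frac12\}$ and $t_k\ge k/14$. Hence no argument that ignores both the dimension and the number of objectives can prove the two theorems above.
\end{itemize}
The positive results concern each generated sequence separately, so $t_{k+1}$ may be chosen adaptively during the run.

Section \ref{sec:pre} fixes notation and assumptions, and Section \ref{sec:alg} collects the properties of \eqref{MAG} that need no finiteness. Sections \ref{sec:m}, \ref{sec:n} and \ref{sec:ex} prove the three theorems.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
Inequalities between vectors are componentwise. We write $\Delta^m$ for the unit simplex, $\BB$ for the closed unit ball and $d_H$ for the Hausdorff distance. For $u\in\R$ let $u^\pm=\max\{\pm u,0\}$. For a closed convex set $A$ put $r_A=\frac12\dist^2(\cdot,A)$. Then $\nabla r_A(x)=x-\proj_A(x)$, and $\frac12\|\cdot\|^2-r_A$ is convex. We abbreviate $r_{\{z\}}$ to $h_z$.

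We use Gronwall's inequality in this form: if $q_k\ge0$, $X\ge 0$ and $X_N\le X+\sum_{k<N}q_kX_k$ for all $N$, then $X_N\le X\exp(\sum_{k<N}q_k)$.

\subsection{Pareto optimality and merit function}
Following \cite{TFY3}, let
\[
u_0(x)=\sup_{z\in\HH}\,\inf_{i\in I}\big(f_i(x)-f_i(z)\big)\ge0 .
\]
For finite $I$, we have $u_0(x)=0$ if and only if no $z$ satisfies $F(z)<F(x)$, that is, if and only if $x$ is \emph{weakly Pareto optimal}. For infinite $I$ we take $u_0(x)=0$ as the definition. It agrees with the usual one when $I$ is compact and $f_i(x)$ is continuous in $i$.

\subsection{Assumption}
The following assumptions are in force throughout.
\begin{assum}\label{A1}
Every $f_i:\HH\to\R$ is convex with an $L$-Lipschitz gradient, $\sup_i\|\nabla f_i(x_0)\|<\infty$, and $0<s\le1/L$.
\end{assum}
\begin{assum}\label{A2}
The sequence $\{t_k\}$ satisfies \eqref{N}.
\end{assum}
Replacing $f_i$ by $sf_i$ does not change the iterates. All proofs are therefore written for $s=1$ and $L\le1$.

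\section{Algorithm}\label{sec:alg}
For the sequences generated by \eqref{MAG} and $k\ge1$, put
\begin{gather*}
\beta_k=\frac{t_k-1}{t_{k+1}},\qquad c_k=(t_k-1)(1+\beta_k),\qquad \Omega_k=\sum_{j\le k}t_j,\\
d_k=x_k-x_{k-1},\qquad a_k=\tfrac12\|d_k\|^2,\qquad g_k=y_k-x_{k+1},\qquad \eta_k=x_{k-1}+t_kd_k,\\
\sigma_k(z)=\inf_{i\in I}\big(f_i(x_k)-f_i(z)\big),\qquad P_k(z)=h_z(y_k)-h_z(x_{k+1}).
\end{gather*}
Direct calculation gives $\eta_{k+1}-\eta_k=-t_{k+1}g_k$ and
\begin{equation}\label{P}
P_k(z)=\ip{g_k}{x_{k+1}-z}+\tfrac12\|g_k\|^2,\qquad P_k(x_k)=\beta_k^2a_k-a_{k+1}.
\end{equation}
Condition \eqref{N} implies
\begin{equation}\label{t}
t_{k+1}\le t_k+1,\qquad 0\le\beta_k\le1-\frac1{t_k},\qquad 0\le\zeta_k\le t_k,\qquad \Omega_N=t_N^2+\sum_{k<N}\zeta_k .
\end{equation}
In particular $\sum_k1/t_k=\infty$ and $1-\beta_k^2\ge1/t_k$.

\subsection{Properties of the generated sequence}
By the variational characterization of the projection, the second line of \eqref{MAG} is equivalent to
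\begin{equation}\label{rule}
g_k\in C(y_k),\qquad \ip{\nabla f_i(y_k)}{d_{k+1}}\le\ip{g_k}{d_{k+1}}\quad\text{for all }i\in I .
\end{equation}
The next two lemmas are the standard estimates of \cite{SP,TFY2,Yin}, arranged for later use.

\begin{lemma}\label{lem:basic}
For all $k\ge1$, $i\in I$ and $z\in\HH$,
\begin{equation}\label{basic}
f_i(x_{k+1})-f_i(x_k)\le P_k(x_k),\qquad \sigma_{k+1}(z)\le P_k(z).
\end{equation}
\end{lemma}
\begin{proof}
The descent lemma and the cocoercivity inequality at $y_k$ give
\begin{equation}\label{coco}
f_i(x_{k+1})-f_i(z)+\tfrac12\|\nabla f_i(y_k)-\nabla f_i(z)\|^2\le\ip{\nabla f_i(y_k)}{x_{k+1}-z}+\tfrac12\|g_k\|^2 .
\end{equation}
For the first claim take $z=x_k$ and use \eqref{rule}. For the second, bound the left side from below by $\sigma_{k+1}(z)$ and pass to the closed convex hull on the right.
\end{proof}

For a function $r:\HH\to\R$ let $J_k(r)=t_kr(x_k)-(t_k-1)r(x_{k-1})$. Then
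\begin{gather}
J_{k+1}(r)-J_k(r)=t_{k+1}\big[r(x_{k+1})-(1+\beta_k)r(x_k)+\beta_kr(x_{k-1})\big],\label{Jdiff}\\
r(x_k)=\Big(1-\frac1{t_k}\Big)r(x_{k-1})+\frac1{t_k}J_k(r).\label{avg}
\end{gather}
By \eqref{avg}, $r(x_k)$ is a convex combination of $J_1(r),\dots,J_k(r)$. Since $\sum_k1/t_k=\infty$, any finite or infinite limit of $J_k(r)$ is also the limit of $r(x_k)$. In the same way, $x_k$ is a convex combination of $\eta_1,\dots,\eta_k$.

\begin{lemma}\label{lem:lyap}
Let $\{\nu_k\}$ be a real sequence with $\nu_{k+1}-\nu_k\le P_k(x_k)$. Define
\[
G_k=t_k^2\nu_k+t_k(t_k-1)a_k,\qquad \E_k(z)=t_k^2\nu_k+\tfrac12\|\eta_k-z\|^2 .
\]
Then $\E_k(z)=G_k+J_k(h_z)$, and
\begin{align}
J_{k+1}(h_z)-J_k(h_z)&=c_ka_k-t_{k+1}P_k(z),\label{J}\\
G_{k+1}-G_k&\le t_{k+1}\nu_{k+1}-\zeta_k\nu_k-c_ka_k,\label{G}\\
\E_{k+1}(z)-\E_k(z)&\le-\zeta_k\nu_k-t_{k+1}\big(P_k(z)-\nu_{k+1}\big).\label{E}
\end{align}
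\end{lemma}
\begin{proof}
For $\tau\ge0$ we have
\[
h_z(x_k+\tau d_k)=(1+\tau)h_z(x_k)-\tau h_z(x_{k-1})+\tau(1+\tau)a_k .
\]
The choice $\tau=t_k-1$ gives the first identity. The choice $\tau=\beta_k$, with \eqref{Jdiff}, gives \eqref{J}. Next,
\[
G_{k+1}-t_{k+1}\nu_{k+1}=t_{k+1}(t_{k+1}-1)(\nu_{k+1}+a_{k+1})\le t_{k+1}(t_{k+1}-1)(\nu_k+\beta_k^2a_k).
\]
Here $t_{k+1}(t_{k+1}-1)=t_k^2-\zeta_k$ and $t_{k+1}(t_{k+1}-1)\beta_k^2=t_k(t_k-1)-c_k$. This proves \eqref{G}, and adding \eqref{J} proves \eqref{E}.
\end{proof}

By \eqref{basic}, the energy $f_i(x_k)+a_k$ decreases by at least $(1-\beta_k^2)a_k$ at step $k$. In particular $F(x_k)\le F(x_0)$. Define
\begin{equation}\label{S}
f_i^\infty=\lim_{k\to\infty}\big(f_i(x_k)+a_k\big)\in[-\infty,\infty),\qquad S=\{z\in\HH:f_i(z)\le f_i^\infty\text{ for all }i\}.
\end{equation}

\begin{lemma}\label{lem:S}
\begin{itemize}
\item[(i)] Every weak sequential cluster point of $\{x_k\}$ lies in $S$. Hence $S=\emptyset$ implies $\|x_k\|\to\infty$.
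\item[(ii)] If $S\ne\emptyset$, then $\sum_k(1-\beta_k^2)a_k<\infty$, and there are no $z\in\HH$ and $\gamma>0$ with $f_i(z)\le f_i^\infty-\gamma$ for all $i$. In particular, every point of $S$ is weakly Pareto optimal.
\end{itemize}
\end{lemma}
\begin{proof}
(i) This follows from weak lower semicontinuity and $a_k\ge0$.

(ii) The limits $f_i^\infty$ are finite, so the series converges. Therefore $\sum_kt_ka_k/\Omega_k\le\sum_ka_k/t_k<\infty$, and Kronecker's lemma gives $\sum_{k\le N}t_ka_k=o(\Omega_N)$. If such $z$ and $\gamma$ existed, then $P_k(z)\ge\sigma_{k+1}(z)\ge\gamma-a_{k+1}$. By \eqref{J},
\[
J_{k+1}(h_z)-J_k(h_z)\le2t_ka_k+t_{k+1}a_{k+1}-\gamma t_{k+1}.
\]
Thus $J_k(h_z)\to-\infty$, and so $h_z(x_k)\to-\infty$, which is impossible.
\end{proof}

\begin{remark}\label{rem:S}
The proof of (i) shows that $S\neq\emptyset$ as soon as there is a bounded sequence $\{z_k\}$ with $F(z_k)\le F(x_k)$. This holds when $\{F\le F(x_0)\}$ is bounded, as in \cite{Yin}. It also holds under the weaker assumption used for the convergence rate in \cite{TFY1,SP}.
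\end{remark}

\subsection{A convergence criterion}
The following cancellation argument is due to Jang and Ryu \cite{JR}; see also \cite{BFN,Yin}.

\begin{lemma}\label{lem:JR}
Suppose that $\{x_k\}$ is bounded, and that there is one real sequence $\{\nu_k\}$ such that $t_k^2\nu_k+\frac12\|\eta_k-z\|^2$ has a finite limit for every $z\in S$. Then $x_k$ converges weakly to a point of $S$.
\end{lemma}
\begin{proof}
Let $z_1,z_2\in S$ be weak sequential cluster points. Subtracting the two convergent expressions shows that $\ip{\eta_k}{z_1-z_2}$ converges. This quantity is $J_k(r)$ for $r=\ip{\cdot}{z_1-z_2}$, so $\ip{x_k}{z_1-z_2}$ converges too. Hence $\ip{z_1}{z_1-z_2}=\ip{z_2}{z_1-z_2}$, that is, $z_1=z_2$.
\end{proof}

\section{Finitely many objectives}\label{sec:m}
In this section $I=\{1,\dots,m\}$. Write $g_k=\sum_i\theta^k_i\nabla f_i(y_k)$ with $\theta^k\in\Delta^m$, and let
\[
\Lambda(z)=\Big\{\lambda\in\Delta^m:\sum_i\lambda_i\nabla f_i(z)=0\Big\}
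\]
be the polytope of multipliers at $z$.

Suppose that $S\ne\emptyset$, and put $F^\infty=(f_i^\infty)_i$. By Lemma \ref{lem:S}(ii), $F^\infty$ lies outside the open convex set $F(\HH)+(0,\infty)^m$. By separation,
\[
\Lambda^\infty=\Big\{\lambda\in\Delta^m:\ip\lambda{F^\infty}\le\inf_x\ip\lambda{F(x)}\Big\}\ne\emptyset .
\]
For every $z\in S$ we have $\Lambda^\infty=\{\lambda\in\Lambda(z):\ip\lambda{F^\infty-F(z)}=0\}$. Fix $z\in S$ and define
\begin{equation}\label{mu}
\mu_k=\min_{\lambda\in\Lambda(z)}\ip\lambda{F(x_k)-F(z)},\qquad w_k=\mu_k+a_k .
\end{equation}
The point $z$ minimizes $\ip\lambda F$ for each $\lambda\in\Lambda(z)$. Together with \eqref{basic}, this gives
\begin{equation}\label{mu2}
0\le u_0(x_k)\le\mu_k,\qquad \mu_{k+1}-\mu_k\le P_k(x_k),\qquad w_{k+1}\le w_k-a_k/t_k .
\end{equation}
Testing \eqref{mu} with $\lambda\in\Lambda^\infty$ shows that $w_k\to0$. Consequently $a_k\to0$ and $F(x_k)\to F^\infty$.

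\subsection{Asymptotic scalarization}
The sequence $\mu_k$ has the right sign. What is missing is the inequality $\mu_{k+1}\le P_k(z)$, which we now recover up to a small error. We need a one-sided error bound in the spirit of Hoffman \cite{Hof}.

\begin{lemma}\label{lem:hof}
There is $K\ge0$ with the following property. For every $\theta\in\Delta^m$ there are $\lambda\in\Lambda(z)$ and $\delta\in[0,1]$ such that
\[
\theta\ge(1-\delta)\lambda,\qquad \delta\le K\Big\|\sum_i\theta_i\nabla f_i(z)\Big\| .
\]
\end{lemma}
\begin{proof}
Let $b_i=\nabla f_i(z)$. Among the vectors $\pi$ with $0\le\pi\le\theta$ and $\sum_i\pi_ib_i=0$, choose one with the largest sum, and call this sum $1-\delta$. Then $\pi=(1-\delta)\lambda$ for some $\lambda\in\Lambda(z)$. If $\delta>0$, the convex hull of $\{b_i:\theta_i>\pi_i\}$ does not contain $0$, since otherwise $\pi$ could be increased. There are finitely many such hulls, so their distances from $0$ have a positive lower bound $1/K$. Hence $\|\sum_i\theta_ib_i\|=\|\sum_i(\theta_i-\pi_i)b_i\|\ge\delta/K$.
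\end{proof}

\begin{lemma}\label{lem:scal}
Let $\varrho_k=\|g_k-\sum_i\theta_i^k\nabla f_i(z)\|$. There is a constant $K'$ such that
\begin{equation}\label{scal}
\mu_{k+1}+\tfrac14\varrho_k^2\le P_k(z)+K'\sqrt{w_k}\,w_{k+1}\qquad(k\ge1).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:hof} to $\theta^k$, so that $\delta\le K(\|g_k\|+\varrho_k)$. Since $z\in S$, every component of $F(x_{k+1})-F(z)$ is at least $-a_{k+1}$. Therefore
\[
\ip{\theta^k}{F(x_{k+1})-F(z)}\ge(1-\delta)\mu_{k+1}-\delta a_{k+1}=\mu_{k+1}-\delta w_{k+1}.
\]
Average \eqref{coco} with the weights $\theta^k$ and use Jensen's inequality. This yields
\begin{align*}
P_k(z)&\ge\mu_{k+1}-K(\|g_k\|+\varrho_k)w_{k+1}+\tfrac12\varrho_k^2\\
&\ge\mu_{k+1}+\tfrac14\varrho_k^2-\big(K\|g_k\|+K^2w_{k+1}\big)w_{k+1}.
\end{align*}
Finally, $\|g_k\|=\|\beta_kd_k-d_{k+1}\|\le2\sqrt{2w_k}$ and $w_{k+1}\le\sqrt{w_1w_k}$.
\end{proof}

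\begin{lemma}\label{lem:sum}
We have $\sum_kt_{k+1}\sqrt{w_k}\,w_{k+1}<\infty$.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:lyap} with $\nu_k=\mu_k$. Put
\[
B_N=\E_1(z)+K'\sum_{k<N}t_{k+1}\sqrt{w_k}\,w_{k+1},\qquad M_N=\sum_{k\le N}t_kw_k,\qquad q_k=\frac{t_{k+1}^2}{t_k^2}-1 .
\]
By \eqref{E} and \eqref{scal}, $t_N^2\mu_N+\sum_{k<N}\zeta_k\mu_k\le B_N$ for all $N$. Since $t_k-\zeta_k\le q_kt_k^2$, it follows that
\[
\sum_{k\le N}t_k\mu_k\le B_N+\sum_{k<N}q_kB_k .
\]
Summing \eqref{G}, and using $G_1=\mu_1$, $c_k\ge t_k-1$ and $G_N\ge(t_N-1)a_N$, we obtain $\sum_{k\le N}(t_k-1)a_k\le\sum_{k\le N}t_k\mu_k$. Moreover $t_k\le2(t_k-1)+1/t_k$ and $\sum_ka_k/t_k\le w_1$. Thus
\[
M_N\le w_1+3B_N+3\sum_{k<N}q_kB_k .
\]
Because $w_k\to0$, there is $A\ge0$ with $B_N\le A+M_N/27$ for all $N$. Hence $X_N=M_N+27A$ satisfies $X_N\le X+\frac18\sum_{k<N}q_kX_k$ for a constant $X$. Now $0\le q_k\le t_{k+1}/t_k^2\le2$, so $q_k\le2\log(1+q_k)=4\log(t_{k+1}/t_k)$. Gronwall's inequality gives $M_N\le Xt_N^{1/2}\le X\Omega_N^{1/4}$.

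Since $w_k$ is nonincreasing, $w_N\le M_N/\Omega_N\le X\Omega_N^{-3/4}$. As $\Omega_{k+1}\le3\Omega_k$, the terms of the series are $O\big((\Omega_{k+1}-\Omega_k)\Omega_{k+1}^{-9/8}\big)$, and these are summable.
\end{proof}

\subsection{Point convergence and convergence rate}
\begin{theorem}\label{thm:m}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $I$ be finite. If $S=\emptyset$, then $\|x_k\|\to\infty$. Otherwise $x_k$ converges weakly to a weakly Pareto optimal solution $x^*\in S$, and
\begin{itemize}
\item[(i)] $u_0(x_k)=O(1/t_k^2)$ and $\|x_k-x_{k-1}\|=O(1/t_k)$;
\item[(ii)] $\dist(\theta^k,\Lambda(x^*))\to0$;
\item[(iii)] $|f_i(x_k)-f_i(x^*)|=O(1/t_k^2)$ for every $i$ such that $\lambda_i>0$ for all $\lambda\in\Lambda(x^*)$.
\end{itemize}
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{lem:S}(i). Let $z\in S$ and take $\nu_k=\mu_k$. By \eqref{E} and Lemmas \ref{lem:scal} and \ref{lem:sum}, the nonnegative sequence $\E_k(z)$ has summable positive increments, so it converges. Hence $\{\eta_k\}$ and $\{x_k\}$ are bounded, $\mu_k=O(1/t_k^2)$, and $t_k\|d_k\|=\|\eta_k-x_{k-1}\|$ is bounded. With \eqref{mu2}, this proves (i).

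The minimum in \eqref{mu} is attained at a vertex of $\Lambda(z)$. At a vertex outside $\Lambda^\infty$, the quantity $\ip\lambda{F(x_k)-F(z)}$ has a positive limit, whereas $\mu_k\to0$. So for all large $k$,
\[
\mu_k=\min_{\lambda\in\Lambda^\infty}\ip\lambda{F(x_k)-F^\infty}.
\]
The right side does not depend on $z$. Lemmas \ref{lem:JR} and \ref{lem:S}(ii) now give weak convergence to a weakly Pareto optimal $x^*\in S$.

Take $z=x^*$. Since $g_k\to0$, we have $P_k(z)\to0$, and \eqref{scal} gives $\varrho_k\to0$. Lemma \ref{lem:hof} provides $\lambda\in\Lambda(x^*)$ with $\|\theta^k-\lambda\|_1\le2K(\|g_k\|+\varrho_k)$, which proves (ii).

The numbers $f_i(x_k)-f_i(x^*)+a_k$ are nonnegative, and their average with some weights in $\Lambda(x^*)$ equals $w_k=O(1/t_k^2)$. Since $\Lambda(x^*)$ is compact, (iii) follows.
\end{proof}

\section{Finite dimension}\label{sec:n}
Now $\HH=\R^n$ and $I$ is arbitrary, so Lemma \ref{lem:hof} is not available. We shall use only \eqref{basic} and lower semicontinuity of the objectives. We replace $h_z$ in the Lyapunov function by $r_A$, where $A$ approximates the convex hull of certain future iterates.

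Convex hulls of the future are a classical tool for self-contracted curves \cite{MP,DDDL}. The separation into long and thin directions below is related to nested convex body chasing \cite{ABCGL}. No result of these papers is needed.

\subsection{Two lemmas on nested sets}
The first lemma turns a one-sided bound into a two-sided one.

\begin{lemma}\label{lem:var}
Let $A_1\supset\dots\supset A_N\ni0$ be compact subsets of $\rho\BB\subset\R^n$, and let $v_1,\dots,v_{N+1}\in Y\BB$. Suppose that $\ell_k\ge0$ and $\ip z{v_{k+1}-v_k}\ge-\ell_k$ for all $z\in A_k$. Then
\[
\sum_{k\le N}\max_{z\in A_k}|\ip z{v_{k+1}-v_k}|\le b_n\Big(\sum_{k\le N}\ell_k+\rho Y\Big),
\]
where $b_n$ depends only on $n$.
\end{lemma}
\begin{proof}
We use induction on $n$, with $b_0=0$. Indices with $A_k=\{0\}$ contribute nothing. For $\rho'=2^{-j}\rho$, $j\geq0$, the indices with $\max_{z\in A_k}\|z\|\in(\rho'/2,\rho']$ form an interval. Consider one nonempty interval, and let all sums run over it. Choose $e$ in its last set with $\|e\|>\rho'/2$. Then $e$ belongs to all its sets. Using $|u|=u+2u^-$ and telescoping, we get
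\[
X:=\sum|\ip e{v_{k+1}-v_k}|\le2\sum\ell_k+2\rho'Y .
\]
Let $\Pi$ be the orthogonal projection onto $e^\perp$. Each $z\in A_k$ has the form $\alpha e+\Pi z$ with $|\alpha|\le2$. So the induction hypothesis applies to $\Pi A_k$ and $\Pi v_k$, with $\ell_k+2|\ip e{v_{k+1}-v_k}|$ in place of $\ell_k$. The interval contributes at most
\[
2X+b_{n-1}\Big(\sum\ell_k+2X+\rho'Y\Big)\le(4+5b_{n-1})\Big(\sum\ell_k+\rho'Y\Big).
\]
Summing over $j$ gives the claim with $b_n=8+10b_{n-1}$.
\end{proof}

The second lemma approximates nested convex sets by sets that move very little. The error allowed in each direction is proportional to the width in that direction.

\begin{lemma}\label{lem:env}
Let $A_1\supset\dots\supset A_N$ be nonempty compact convex subsets of $\BB\subset\R^n$, and let $\varepsilon\in(0,1]$. There are compact convex sets $\widehat A_k$ such that
\[
A_k\subset\widehat A_k\subset A_k+\varepsilon(A_k-A_k),\qquad \sum_{k<N}d_H(\widehat A_k,\widehat A_{k+1})^{1/2}\le b(n,\varepsilon),
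\]
where $b(n,\varepsilon)$ depends only on $n$ and $\varepsilon$.
\end{lemma}
\begin{proof}
On the unit sphere, let $p_k$ and $\omega_k$ be the support functions of $A_k$ and $A_k-A_k$. For $j\ge1$ put $\varepsilon_j=\varepsilon/j$ and $\gamma_j=(\varepsilon_j-\varepsilon_{j+1})/2$. Split $\{1,\dots,N\}$ from left to right into maximal intervals $[a,b]$ satisfying
\begin{equation}\label{block}
\omega_a-\omega_b\le\gamma_j(\omega_b+4^{-j})\quad\text{on the unit sphere}.
\end{equation}
Call them $j$-blocks.

\emph{The number of $j$-blocks.} The symmetric convex body $U_k=A_k-A_k+4^{-j}\BB$ has support function $\omega_k+4^{-j}$. Let $a<a'$ be the first indices of consecutive $j$-blocks. By maximality, there is a unit vector $\theta$ with
\[
h:=\omega_a(\theta)+4^{-j}>(1+\gamma_j)\big(\omega_{a'}(\theta)+4^{-j}\big).
\]
Choose $u\in U_a$ with $\ip u\theta=h$. The set $u+\frac{\gamma_j}4(U_a-u)$ lies in $U_a$. On it, $\ip\cdot\theta\ge(1-\gamma_j/2)h\ge h/(1+\gamma_j)$, so it is disjoint from $U_{a'}$. Hence $\operatorname{vol}U_{a'}\le(1-(\gamma_j/4)^n)\operatorname{vol}U_a$. Since $4^{-j}\BB\subset U_k\subset3\BB$, the number of boundaries between $j$-blocks is at most
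\[
N_j:=n(4/\gamma_j)^n\log(3\cdot4^j),
\]
which grows polynomially in $j$.

\emph{The sets $\widehat A_k$.} Let $k_j\ge k$ be the last index of the $j$-block containing $k$. Define $\widehat A_k$ as the closed convex hull of
\[
\bigcup_{j\ge1}\big(A_{k_j}+\varepsilon_j(A_{k_j}-A_{k_j})\big).
\]
Its support function is $\sup_j\varphi_{k,j}$, where $\varphi_{k,j}=p_{k_j}+\varepsilon_j\omega_{k_j}$. The upper inclusion is clear. By \eqref{block} and nesting,
\[
0\le p_k-p_{k_j}\le\omega_k-\omega_{k_j}\le\gamma_j(\omega_{k_j}+4^{-j}).
\]
Therefore
\begin{equation}\label{phi}
p_k+\varepsilon_{j+1}\omega_k\le p_{k_j}+\varepsilon_{j+1}\omega_{k_j}+2\gamma_j(\omega_{k_j}+4^{-j})\le\varphi_{k,j}+4^{-j}.
\end{equation}
Letting $j\to\infty$ gives $A_k\subset\widehat A_k$.

For $i>j$ the left side of \eqref{phi} dominates $\varphi_{k,i}$. So the support function of $\widehat A_k$ exceeds $\max_{i\le j}\varphi_{k,i}$ by at most $4^{-j}$. Consequently, if $k$ and $k+1$ share their $i$-block for all $i\le j$, then $d_H(\widehat A_k,\widehat A_{k+1})\le4^{-j}$. This distance is always at most $6$. Charging each $k$ to the least $j$ whose blocks separate $k$ from $k+1$, we bound the sum by $\sqrt6\sum_{j\ge1}2^{1-j}N_j<\infty$.
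\end{proof}

\subsection{Summability of the negative part}
Suppose that $S\neq\emptyset$. By Lemma \ref{lem:S}(ii) we may define
\[
\Phi_k=\sum_{j\ge k}(1-\beta_j^2)a_j-a_k .
\]
Then $\Phi_{k+1}-\Phi_k=P_k(x_k)$, $\Phi_k\ge-\beta_k^2a_k$ and $\Phi_k+a_k\to0$. In the rest of this section, $G_k$ and $\E_k$ are formed with $\nu_k=\Phi_k$. By \eqref{t},
\begin{equation}\label{Gpos}
G_k\ge(t_k-1)a_k\ge0 .
\end{equation}
By \eqref{basic}, $f_i(x_l)-f_i(x_k)\le\Phi_l-\Phi_k$ for $l\ge k$. Adding $a_l$ and letting $l\to\infty$ gives $f_i^\infty-f_i(x_k)\le-\Phi_k$. The second inequality of \eqref{basic} now yields
\begin{equation}\label{fwd}
P_k(x_l)\ge\Phi_{k+1}-\Phi_l\quad(l\ge k),\qquad P_k(z)\ge\Phi_{k+1}\quad(z\in S),
\end{equation}
where the case $l=k$ is an equality.

\begin{lemma}\label{lem:main}
There is a constant $\Gamma_n$, depending only on $n$, such that for every $z\in S$,
\[
\sum_{k\ge1}t_k\Phi_k^-+\sup_kt_k^2|\Phi_k|+\sup_k\|\eta_k-z\|^2\le\Gamma_n\|x_0-z\|^2 .
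\]
\end{lemma}
\begin{proof}
Translate so that $z=0$, and write $\E_k=\E_k(0)$. The letter $\Gamma$ denotes absolute constants. Call an index $k$ \emph{low} if $\Phi_k\le0$. Put
\[
Q_k=\sum_{j\le k}t_j\Phi_j^-,\qquad Z_k=(\E_1+Q_k)^{1/2},\qquad \ell_k=t_{k+1}\big(P_k(0)-\Phi_{k+1}\big)\ge0 .
\]
Note that $\Phi_1\ge0$, so $Q_1=0$.

\emph{Step 1: preliminary bounds.} We have $y_1=x_1$ and $\beta_2\le\frac12$. So \eqref{fwd} gives
\[
-\tfrac14a_2\le\Phi_2\le\tfrac12\|x_1\|^2-\tfrac12\|x_2\|^2 .
\]
Hence $\|x_2\|\le3\|x_1\|$ and $\E_1=\Phi_2+a_2+\frac12\|x_1\|^2\le9\|x_0\|^2$. If $\E_1=0$, then $x_k=0$ for all $k$ and there is nothing to prove. Assume $\E_1>0$.

By \eqref{E} and $\zeta_j\le t_j$,
\[
\E_{k+1}+\sum_{j\le k}\ell_j\le Z_k^2 .
\]
With \eqref{Gpos} and \eqref{avg}, this gives $\|x_j\|\le\sqrt2Z_k$ for $j\le k+1$. If $k$ is not low, then $\frac12\|\eta_k\|^2\le\E_k\le Z_k^2$. If $k$ is low, apply \eqref{E} for $j<k$ with $\nu_j=\Phi_j-\Phi_k$ and the point $x_k$. By \eqref{fwd} and $-\zeta_j\nu_j\le t_j\Phi_j^-$,
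\[
\tfrac12\|\eta_k-x_k\|^2\le\Phi_1+a_k+\tfrac12\|x_1-x_k\|^2+Q_k\le\Gamma Z_k^2 .
\]
Using also $t_kd_k=\eta_k-x_{k-1}$ and $-t_k^2a_k\le t_k^2\Phi_k\le\E_k$, we conclude that
\begin{equation}\label{apriori}
\|\eta_k\|^2+t_k^2\|d_k\|^2+t_k^2|\Phi_k|+\sum_{j<k}\ell_j\le\Gamma Z_k^2 .
\end{equation}
It remains to bound $Z_k^2/\E_1$ in terms of $n$.

\emph{Step 2: the moving sets.} Let $K_k$ be the closed convex hull of $0$ and of the points $x_l$ with $l\ge k$ low. Since $P_k$ is affine, \eqref{fwd} gives
\begin{equation}\label{hull}
t_{k+1}\big(P_k(u)-\Phi_{k+1}\big)=\ell_k+\ip u{\eta_{k+1}-\eta_k}\ge0\qquad(u\in K_k).
\end{equation}
Let $\rho_k$ be the least number of the form $2^jZ_1$ that is at least $2Z_k$, so that $\rho_k<4Z_k$. Put
\[
A_k=K_k\cap\rho_k\BB,\qquad V_k=\max_{u\in A_k}|\ip u{\eta_{k+1}-\eta_k}| .
\]
Apply Lemma \ref{lem:var} on each maximal interval of indices $k<N$ on which $\rho_k$ is constant. The distinct values of $\rho_k$ sum to at most $8Z_N$. By \eqref{hull} and \eqref{apriori},
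\begin{equation}\label{V}
\sum_{k<N}V_k\le\Gamma b_nZ_N^2 .
\end{equation}

The sets $K_k$ decrease, are convex and contain $0$, and $\rho_k$ is nondecreasing. Therefore the sets $A_k/\rho_k=(K_k/\rho_k)\cap\BB$ decrease. Fix a horizon $N_0$ and $\varepsilon\in(0,1]$. Applying Lemma \ref{lem:env} to these sets and scaling back, we obtain $\widehat A_1,\dots,\widehat A_{N_0}$ with
\begin{equation}\label{delta}
\begin{gathered}
A_k\subset\widehat A_k\subset A_k+\varepsilon(A_k-A_k),\\
\sum_{k=2}^{N_0}\sqrt{\delta_k}\le b(n,\varepsilon),\qquad\text{where }\delta_k=d_H\big(\widehat A_k/\rho_k,\widehat A_{k-1}/\rho_{k-1}\big).
\end{gathered}
\end{equation}
Write $r_k=r_{\widehat A_k}$. If $l\in\{k,k+1\}$ is low, then $x_l\in A_k$ and $r_k(x_l)=0$.

\emph{Step 3: dissipation.} We claim that
\begin{equation}\label{diss}
J_{k+1}(r_k)-J_k(r_k)\le c_ka_k-t_{k+1}\big(\Phi_{k+1}^++\Phi_k^-\big)+2\varepsilon V_k .
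\end{equation}

Suppose first that $k$ is low. Then $r_k(x_k)=0$, $r_k(x_{k-1})\le a_k$ and $r_k(x_{k+1})\le a_{k+1}$. Moreover,
\[
r_k(x_{k+1})+\Phi_{k+1}^+\le a_{k+1}+\Phi_{k+1}=\beta_k^2a_k-\Phi_k^- .
\]
Indeed, the inequality is immediate if $k+1$ is not low. Otherwise its left side is zero and its right side is nonnegative. Now \eqref{diss} follows from \eqref{Jdiff}.

Suppose next that $k$ is not low. Convexity of $\frac12\|\cdot\|^2-r_k$ at the point $x_k=(y_k+\beta_kx_{k-1})/(1+\beta_k)$ gives
\[
r_k(y_k)-(1+\beta_k)r_k(x_k)+\beta_kr_k(x_{k-1})\le\beta_k(1+\beta_k)a_k .
\]
So it suffices to show that $r_k(y_k)-r_k(x_{k+1})\ge\Phi_{k+1}^+-2\varepsilon V_k/t_{k+1}$. This is clear if $k+1$ is low. Otherwise let $u=\proj_{\widehat A_k}(y_k)$. By \eqref{hull} and \eqref{delta},
\[
r_k(y_k)-r_k(x_{k+1})\ge P_k(u)\ge\Phi_{k+1}-2\varepsilon V_k/t_{k+1}.
\]
This proves \eqref{diss}.

Adding \eqref{G} and using $\zeta_k\le t_{k+1}$, we obtain
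\begin{equation}\label{key}
G_{k+1}+J_{k+1}(r_k)+t_{k+1}\Phi_{k+1}^-\le G_k+J_k(r_k)+2\varepsilon V_k .
\end{equation}
The negative part of $\Phi$ now appears as a dissipation term.

\emph{Step 4: the cost of changing the set.} Let $A,A'$ be closed convex sets containing $0$, with $d_H(A,A')\le\delta\rho_k$. Let $x\in\rho_k\BB$, with projections $u$ and $u'$ onto these sets. Both distances from $x$ are at most $\rho_k$, so
\[
|r_A(x)-r_{A'}(x)|\le\min\{\delta,1\}\rho_k^2 .
\]
The projection inequalities give $\ip{x-u}{u'-u}\le\delta\rho_k^2$ and $\ip{x-u'}{u-u'}\le\delta\rho_k^2$. Adding them, $\|\nabla r_A(x)-\nabla r_{A'}(x)\|^2\le2\delta\rho_k^2$. Since $J_k(r)=r(x_{k-1})+t_k(r(x_k)-r(x_{k-1}))$ and $t_k\|d_k\|\le\Gamma\rho_k$, we get
\begin{equation}\label{jump}
|J_k(r_A)-J_k(r_{A'})|\le\Gamma\sqrt\delta\,\rho_k^2 .
\end{equation}
If $\rho_k=\rho_{k-1}$, this yields $|J_k(r_k)-J_k(r_{k-1})|\le\Gamma\sqrt{\delta_k}\,\rho_k^2$.

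If $\rho_k>\rho_{k-1}$, let $A'=K_k\cap\rho_{k-1}\BB$. Projection onto $K_k$ does not increase norms, and $x_{k-1},x_k\in\rho_{k-1}\BB$. Hence $J_k(r_{A_k})=J_k(r_{A'})$. Also $d_H(\widehat A_k,A_k)\le2\varepsilon\rho_k$. The inclusions
\[
A_k/\rho_k\subset A'/\rho_{k-1}\subset\widehat A_{k-1}/\rho_{k-1}
\]
show that $d_H(A',\widehat A_{k-1})\le(2\varepsilon+\delta_k)\rho_{k-1}$. Two applications of \eqref{jump} give
\[
|J_k(r_k)-J_k(r_{k-1})|\le\Gamma\big(\sqrt{\delta_k}+\sqrt\varepsilon\big)\rho_k^2 .
\]
Since $\rho_k$ at least doubles at each such index,
\begin{equation}\label{jumps}
\sum_{2\le k<N}|J_k(r_k)-J_k(r_{k-1})|\le\Gamma\sqrt\varepsilon\,Z_N^2+\Gamma\sum_{2\le k<N}\sqrt{\delta_k}\,Z_k^2 .
\end{equation}

\emph{Step 5: conclusion.} Let $N\in[2,N_0]$ be low. Then $J_N(r_{N-1})\ge-(t_N-1)a_N$, so $G_N+J_N(r_{N-1})\ge0$ by \eqref{Gpos}. Also $G_1+J_1(r_1)\le\E_1$. Sum \eqref{key} over $k<N$, and use \eqref{V} and \eqref{jumps}:
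\[
Z_N^2\le2\E_1+\Gamma\big(b_n\varepsilon+\sqrt\varepsilon\big)Z_N^2+\Gamma\sum_{2\le k<N}\sqrt{\delta_k}\,Z_k^2 .
\]
Choose $\varepsilon=\varepsilon(n)$ so that $\Gamma(b_n\varepsilon+\sqrt\varepsilon)\le\frac12$. Then
\[
Z_N^2\le4\E_1+2\Gamma\sum_{2\le k<N}\sqrt{\delta_k}\,Z_k^2 .
\]
This inequality holds for $N=1$, and $Z_N=Z_{N-1}$ when $N\geq2$ is not low. So it holds for all $N\le N_0$. Gronwall's inequality and \eqref{delta} give $Z_{N_0}^2\le4\E_1\exp(2\Gamma b(n,\varepsilon))$. As $N_0$ is arbitrary, the lemma follows from \eqref{apriori}.
\end{proof}

\subsection{Point convergence and convergence rate}
\begin{theorem}\label{thm:n}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\HH=\R^n$, and let $I$ be arbitrary. If $S=\emptyset$, then $\|x_k\|\to\infty$. Otherwise $x_k$ converges to a weakly Pareto optimal solution $x^*\in S$. Moreover, there is a constant $\Gamma_n'$, depending only on $n$, such that
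\begin{equation}\label{rate}
\inf_{i\in I}\big(f_i(x_k)-f_i(z)\big)\le\frac{\|x_0-z\|^2+\Gamma_n'\|x_0-x^*\|^2}{s\,t_k^2}\qquad(z\in\R^n,\ k\ge2).
\end{equation}
In particular, if $\{F\le F(x_0)\}$ has finite diameter $D$, then $u_0(x_k)\le(1+\Gamma_n')D^2/(st_k^2)$ for $k\geq2$.
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{lem:S}(i). For $z\in S$, \eqref{E} and \eqref{fwd} give $\E_{k+1}(z)-\E_k(z)\le t_k\Phi_k^-$. By Lemma \ref{lem:main}, the right side is summable and the sequences $\E_k(z)$ and $x_k$ are bounded. So $\E_k(z)$ converges. Lemmas \ref{lem:JR} and \ref{lem:S}(ii) give convergence to a weakly Pareto optimal $x^*\in S$.

Fix $N\ge2$ and $z$ with $\sigma_N(z)>-\infty$, and put $\gamma=\sigma_N(z)-\Phi_N$. For $k\le N$ we have $\nu_k:=\Phi_k+\gamma\le\sigma_k(z)$. Summing \eqref{E} for this sequence, and using \eqref{basic}, gives
\[
t_N^2\nu_N+\sum_{k<N}\zeta_k\nu_k\le\nu_1+\tfrac12\|x_0-z\|^2 .
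\]
By \eqref{t} and Lemma \ref{lem:main},
\[
(\Omega_N-1)\gamma\le\tfrac12\|x_0-z\|^2+2\Gamma_n\|x_0-x^*\|^2 .
\]
Since $\Omega_N-1\ge t_N^2/2$ and $t_N^2\Phi_N\le\Gamma_n\|x_0-x^*\|^2$, \eqref{rate} holds with $\Gamma_n'=5\Gamma_n$. Finally, $x^*$ and every $z$ with $\sigma_k(z)\ge0$ lie in $\{F\le F(x_0)\}$.
\end{proof}

\begin{corollary}\label{cor:prox}
Let $F_i=f_i+\chi_i$, $i=1,\dots,m$, where the functions $\chi_i:\R^n\to\R\cup\{+\infty\}$ are convex, lower semicontinuous and finite at $x_0$. Keep the first line of \eqref{MAG}, and, as in \cite{TFY1,TFY2}, let $x_{k+1}$ minimize
\[
\Psi_k(z)=s\max_i\big\{f_i(y_k)+\ip{\nabla f_i(y_k)}{z-y_k}+\chi_i(z)-F_i(x_k)\big\}+\tfrac12\|z-y_k\|^2 .
\]
Then Theorem \ref{thm:n} holds with $F_i$ in place of $f_i$.
\end{corollary}
\begin{proof}
The descent lemma, strong convexity of $\Psi_k$ and convexity of $f_i$ give, for $z$ in the common domain,
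\begin{align*}
s\max_i\big(F_i(x_{k+1})-F_i(x_k)\big)&\le\Psi_k(x_{k+1})\le\Psi_k(z)-\tfrac12\|x_{k+1}-z\|^2\\
&\le s\max_i\big(F_i(z)-F_i(x_k)\big)+P_k(z).
\end{align*}
Taking $z=x_k$ gives the first inequality of \eqref{basic} for the functions $sF_i$. Using an index that attains the last maximum gives the second. The proof of Theorem \ref{thm:n} used only these inequalities and lower semicontinuity.
\end{proof}

\section{Failure of point convergence}\label{sec:ex}
\begin{theorem}\label{thm:ex}
There are countably many coercive convex functions on $\ell^2$ satisfying Assumption \ref{A1} with $L=s=1$, and a sequence satisfying Assumption \ref{A2} with $t_{k+1}-t_k\in\{0,\frac12\}$ and $t_k\ge k/14$, such that a sequence generated by \eqref{MAG} is bounded and has two distinct weak cluster points.
\end{theorem}

We first prescribe the sequence and then construct objectives for which \eqref{rule} holds. Let $e_0,e_1,\dots$ be an orthonormal basis, write $x^{(j)}=\ip x{e_j}$, and put $\kappa=1/20$. Define
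\[
v_j=e_{j+1}+(-1)^{j+1}\kappa e_0,\qquad p_1=e_1,\qquad p_{j+1}=p_j-e_j+v_j .
\]
Thus $p_j=e_j$ for odd $j$, and $p_j=e_j+\kappa e_0$ for even $j$. The sequence will visit every $p_j$, so both $0$ and $\kappa e_0$ will be weak cluster points.

\subsection{The sequence}
Start with $x_0=x_1=p_1$ and $t_1=1$. Stage $j$ begins at rest at $p_j$ and depends on a large integer $T=T_j$. In its \emph{driving steps}, $t_k$ increases by $\frac12$ until it reaches $T$. These are followed by $6T$ \emph{braking steps}, in which $t_{k+1}=t_k=T$. Both kinds of step respect \eqref{N}. We require $T_{j+1}\ge2T_j$, which gives $k\le14t_k$.

For $\ell\in\{1,6\}$, define a scalar motion $\alpha^\ell$ during the stage. It starts at rest at $0$ and obeys
\[
\alpha^\ell_{k+1}-\alpha^\ell_k=\beta_k(\alpha^\ell_k-\alpha^\ell_{k-1})+T^{-2}\cdot
\begin{cases}
D_\ell&\text{in the driving steps},\\
-B_\ell&\text{in the first $\ell T$ braking steps},\\
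0&\text{afterwards}.
\end{cases}
\]
We choose $D_\ell,B_\ell>0$ so that it comes to rest at $1$ after exactly $\ell T$ braking steps.

To see that this is possible, let $\xi_\ell$ and $d$ be the position and the last increment at the end of the driving steps. During these steps, $D_\ell T^{-2}(t_k+\frac12)/2$ is a particular solution of the recursion for the increments. Since $0\le\beta_k\le1$, the increments equal $D_\ell T^{-2}(t_k/2+O(1))$, where $O(1)$ depends only on the earlier stages. Hence $Td/D_\ell\to\frac12$ and $\xi_\ell/D_\ell\to\frac12$ as $T\to\infty$.

With $\beta=1-1/T$, the increment after $i\le \ell T$ braking steps is $\beta^id-(1-\beta^i)B_\ell/T$. It decreases to zero at $i=\ell T$ if we set $B_\ell=Td/(\beta^{-\ell T}-1)$. The braking distance is then $(T-1)d-\ell B_\ell$. All these quantities are proportional to $D_\ell$, which is fixed by requiring the final position to be $1$. The motion is nondecreasing, and as $T\to\infty$,
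\[
\xi_\ell\to\bar\xi_\ell:=\Big(2-\frac{\ell}{\mathrm e^\ell-1}\Big)^{-1},\qquad D_\ell\to2\bar\xi_\ell,\qquad B_\ell\to\frac{\bar\xi_\ell}{\mathrm e^\ell-1}.
\]
To five decimals, the limits of $(\xi_\ell,D_\ell,B_\ell)$ are
\[
(0.70521,\ 1.41041,\ 0.41041)\ \text{ for }\ell=1,\qquad (0.50376,\ 1.00751,\ 0.00125)\ \text{ for }\ell=6 .
\]
We take each $T_j$ so large that the actual values are within $10^{-4}$ of these numbers. Then
\begin{equation}\label{gain}
(D_1+B_1)(1-\xi_1)-(D_6+B_6)\xi_6-0.003D_6>0.02 .
\end{equation}
The limit of the left side is about $0.0256$. This strict inequality is what makes the construction possible.

In stage $j$ we set
\[
x_k=p_j-\alpha_k^1e_j+\alpha^6_kv_j ,
\]
so the stage ends at rest at $p_{j+1}$. With $y_k=x_k+\beta_kd_k$ and $g_k=y_k-x_{k+1}$, we have
\begin{equation}\label{force}
T^2g_k=\begin{cases}
D_1e_j-D_6v_j&\text{in the driving steps},\\
-B_1e_j+B_6v_j&\text{in the first $T$ braking steps},\\
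B_6v_j&\text{in the remaining braking steps}.
\end{cases}
\end{equation}
Write $d_{k+1}=-\delta e_j+\delta'v_j$ with $\delta,\delta'\ge0$. In the driving steps $\delta'=(D_6/D_1)\delta\le\delta$, and in the last $5T$ braking steps $\delta=0$. Therefore
\begin{equation}\label{work}
T^2\ip{g_k}{d_{k+1}}\ge-3\delta\ \ \text{(driving)},\qquad
T^2\ip{g_k}{d_{k+1}}=B_1\delta+B_6\|v_j\|^2\delta'\ \ \text{(braking)}.
\end{equation}
Only the coordinates $0$, $j$ and $j+1$ of $y_k$ can be nonzero in stage $j$. For large $T_j$ we have $\|g_k\|\le10^{-3}$, and hence $\|y_k\|\le2$ and $|\kappa y_k^{(0)}|<0.003$. In the driving steps, $y_k^{(j)}\ge1-\xi_1>\frac14$ and $y_k^{(j+1)}\le\xi_6$.

\subsection{The objectives}
For $a<b$, let $H_{a,b}:\R\to\R$ be a convex function whose derivative is $0$ on $(-\infty,a]$, is $1$ on $[b,\infty)$, and is affine in between. For stage $j$, let $b$ be the value of $x^{(j)}$ after the last driving step and $a$ its value one step later. Then $b-a$ is of order $1/T_j$. By \eqref{force}, $y_k^{(j)}\ge b$ in the driving steps and $y^{(j)}_k\le a$ in the braking steps.

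With the constants of stage $j$, define
\begin{align*}
N_j(x)&=(D_1+B_1)x^{(j)}-D_6\ip{v_j}x-B_6x^{(j+1)},\\
\psi_{j,0}(x)&=-B_1x^{(j)}+B_6x^{(j+1)}+H_{0.01,0.02}(N_j(x)),\\
\psi_{j,2}(x)&=B_6H_{0.1,0.2}(\ip{v_j}x)+5H_{a,b}(x^{(j)}),\qquad \psi_{j,1}(x)=\psi_{j,2}(x)-B_1x^{(j)} .
\end{align*}
The objectives are, for $j\ge1$ and $\iota\in\{0,1,2\}$,
\[
f_{j,\iota}=q_j+T_j^{-2}\psi_{j,\iota},\qquad q_j(x)=\tfrac14\dist^2(x,3\BB)+8\sum_{l\ge1,\ l\ne j,j+1}T_l^{-2}\big(x^{(l)}\big)^2 .
\]
They are convex. The gradients of the $\psi_{j,\iota}$ are bounded by an absolute constant and have Lipschitz constants $O(T_j)$. So the objectives are coercive and, for large $T_j$, satisfy Assumption \ref{A1} with $L=1$.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
It remains to verify \eqref{rule} for a step $k$ in a stage $l$. Constants refer to stage $l$ unless stated otherwise. By the \emph{slope} of a function $f$ we mean $T_l^2\ip{\nabla f(y_k)}{d_{k+1}}$, which is to be compared with \eqref{work}.

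\emph{The objectives with $j=l$.} We have $\nabla q_l(y_k)=0$. In a driving step, \eqref{gain} gives $N_l(y_k)>0.02$, so $\nabla f_{l,0}(y_k)=g_k$. The slopes of $f_{l,1}$ and $f_{l,2}$ are at most
\[
B_6\|v_l\|^2\delta'-5\delta+B_1\delta\le-3\delta .
\]
In a braking step, $\ip{v_l}{y_k}\ge\xi_6-0.003>0.2$. Hence
\[
\nabla\psi_{l,1}(y_k)=-B_1e_l+B_6v_l,\qquad \nabla\psi_{l,2}(y_k)=B_6v_l .
\]
One of these is $T_l^2g_k$, and the slopes of $f_{l,1}$ and $f_{l,2}$ are at most $B_1\delta+B_6\|v_l\|^2\delta'$. The slope of $f_{l,0}$ is at most $B_1\delta+B_6\delta'$, because $N_l(d_{k+1})\le0$. In particular, $g_k\in C(y_k)$ in every step.

\emph{Terms belonging to other stages.} If $|j-l|\ge2$, the coordinates $j$ and $j+1$ of $y_k$ and $d_{k+1}$ vanish. Then $N_j(y_k)<0.01$ and $\ip{v_j}{y_k}<0.1$, so $\psi_{j,\iota}$ has slope zero. The terms $8T_{l+1}^{-2}(x^{(l+1)})^2$ and $T_{l+1}^{-2}\psi_{l+1,\iota}$ have gradients of size $O(T_{l+1}^{-2})$ at $y_k$. We choose $T_{l+1}$ so large that the absolute values of their slopes sum to at most
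\begin{equation}\label{small}
\tfrac12(B_1\delta+B_6\delta').
\end{equation}

\emph{The objectives with $j\notin\{l-1,l\}$.} The only remaining term is $8T_l^{-2}(x^{(l)})^2$, with slope $-16y_k^{(l)}\delta$. In a driving step this is at most $-4\delta$. In a braking step $y_k^{(l)}\ge-B_1T_l^{-2}$, so it is at most $\frac12B_1\delta$. Adding \eqref{small} and comparing with \eqref{work} gives \eqref{rule}.

\emph{The objectives with $j=l-1$.} The only remaining term is $T_{l-1}^{-2}\psi_{l-1,\iota}$. Let $B'$ be the constant $B_6$ of stage $l-1$. Coordinate $l-1$ of $y_k$ and $d_{k+1}$ vanishes, and $y_k^{(l)}\ge-10^{-3}$. So $N_{l-1}(y_k)<0.01$, and
\[
\ip{\nabla\psi_{l-1,0}(y_k)}{d_{k+1}}=-B'\delta .
\]
Since $\ip{v_{l-1}}{v_l}=-\kappa^2$, we have for $\iota=1,2$
\[
\ip{\nabla\psi_{l-1,\iota}(y_k)}{d_{k+1}}=-B'H_{0.1,0.2}'(\ip{v_{l-1}}{y_k})\,(\delta+\kappa^2\delta').
\]
These quantities are never positive. In a driving step they are at most $-B'\delta$, because $\ip{v_{l-1}}{y_k}>0.2$. We choose $T_l$ so large that $B'T_l^2/T_{l-1}^2\ge4$. Adding \eqref{small} again gives \eqref{rule}.

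Each $T_j$ has only been required to be large in terms of the earlier stages. So all the choices can be made inductively, and $\{x_k\}$ is the sequence generated by \eqref{MAG}.
\end{proof}

\begin{remark}
Two cases are not decided here. The single-objective theorem of \cite{JR} also allows $t_k$ to decrease, in which case the momentum coefficient can exceed one and the energies in \eqref{S} need not be monotone. The other case is that of finitely many objectives with nonsmooth terms in infinite dimension.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABCGL} C.~J. Argue, S. Bubeck, M.~B. Cohen, A. Gupta and Y.~T. Lee, A nearly-linear bound for chasing nested convex bodies, Proc. SODA, 2019.
\bibitem{AC} H. Attouch and A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018).
\bibitem{BFN} R.~I. Bo\c t, J. Fadili and D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv preprint, 2025.
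\bibitem{CD} A. Chambolle and C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', J. Optim. Theory Appl. 166 (2015).
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015).
\bibitem{FS} J. Fliege and B.~F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000).
\bibitem{Hof} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).
\bibitem{Hu} C. Huang, The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization, arXiv:2611.06125, 2026.
\bibitem{JR} U. Jang and E.~K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513, 2025.
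\bibitem{JL} W. Jiang and H. Luo, An accelerated multiobjective gradient flow with implicit Hessian-driven damping, arXiv:2611.17813, 2026.
\bibitem{MP} P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991).
\bibitem{Mor} P. Morteza, The sharp damping threshold for point convergence of Nesterov flow, arXiv:2612.10225, 2026.
\bibitem{SP} K. Sonntag and S. Peitz, Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems, J. Optim. Theory Appl. 201 (2024); arXiv:2207.12707.
\bibitem{TFY1} H. Tanabe, E.~H. Fukuda and N. Yamashita, An accelerated proximal gradient method for multiobjective optimization, Comput. Optim. Appl. 86 (2023).
\bibitem{TFY2} H. Tanabe, E.~H. Fukuda and N. Yamashita, A globally convergent fast iterative shrinkage-thresholding algorithm with a new momentum factor for single and multi-objective convex optimization, arXiv preprint, 2022.
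\bibitem{TFY3} H. Tanabe, E.~H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, Optimization 73 (2024).
\bibitem{Yin} Y. Yin, Point convergence analysis of the accelerated gradient method for multiobjective optimization: continuous and discrete, arXiv preprint, October 2025.
\end{thebibliography}
\end{document}
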